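# One Shift, Many Doctors: A Cube-Root Law for Robust Replacement

Claude

*Autonomous unpublished manuscript*

## 1. Motivation and overview

### How many replacements can one shift undo?

- Feng, Hong, Tang & Wang (2025) hand a doctor's decisions to an algorithm when some threshold does at least as well on both error rates. This is the *nominal rule*.
- Wang (2026) requires the comparison to survive every shift of the algorithm's data within an average (Wasserstein) budget $\varepsilon$. This *robust rule* is costly, because a shift concentrated next to a threshold moves its error rates by order $\sqrt\varepsilon$.
- But different doctors need different thresholds, and only one shift will occur. Budget spent near one threshold cannot also be spent near another.

**Among $J$ doctors, how many replacements can fail together, and whom should a planner then replace?**

### This paper

The setting is Wang's, with a logistic score. The planner pays 1 for each replaceable doctor who is retained, and $\kappa\ge1$ for each replacement that fails.

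1. **Thresholds can be set one doctor at a time.** The largest number of simultaneous failures can be computed exactly. Suppose each doctor gets the threshold that is hardest to upset on its own. Then re-tuning all thresholds after seeing the shift is worth at most a factor 3 in the budget. This holds for every distribution and every group of doctors, and 3 cannot be lowered below $\mathrm e\approx2.718$.

2. **The price of robustness falls with the number of doctors.** For doctors drawn from a continuous population, the robust rule loses order $\sqrt\varepsilon$ per doctor. The minimax loss has order
$$\varepsilon+\min\{\varepsilon^{1/2},\,(\varepsilon/J)^{1/3}\}.$$

3. **The best rule changes twice as $J$ grows.** With few doctors it is the robust rule. With more, it is the robust rule run at a much smaller budget, of order $(\varepsilon/J)^{2/3}$. With many, it is the nominal rule, with the algorithm flagging as many patients as the doctor did. The exact constant is found in each regime.

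The last regime also yields the sharp Lipschitz constant of the area under the ROC curve (AUC).

### Related literature

- **Replacing human decision makers.** Feng et al. (2025) and Wang (2026) test one doctor at a time. The set of shifts, the individual critical budget and the $\sqrt\varepsilon$ effect are taken from Wang. Kleinberg et al. (2018) compare an algorithm with judges at the judges' own release rate.
  → Here the guarantee is joint, and matching the human's rate turns out to be minimax for large groups.
- **Collective certificates.** Schuchardt et al. (2021) point out that separate certificates wrongly allow a separate attack on each prediction. They bound simultaneous errors of graph networks by an integer program and its relaxation. This is the closest earlier idea.
  → For replacement, the count is exact in polynomial time, and the minimax decisions are identified.
- **Shared budgets.** Bertsimas & Sim (2004) limit how many coefficients can deviate together. Jie, Chu & Shao (2026) find the shared Wasserstein radius at which a list of cases for human review stops being optimal.
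  → There each coefficient or case is perturbed separately. Here one movement of data can cross many thresholds, so costs do not add.
- **Worst cases of one classifier.** See Blanchet & Murthy (2019) and Ho-Nguyen & Wright (2023). Yam & Lau (2026) derive small-budget power laws by moving the cheapest cases first.
  → The same knapsack calculation, applied to doctors, produces the cube root below. The new work is to control overlapping attacks and to solve the planner's side.
- **Robust AUC.** Ma & Lejeune (2020) and Dai et al. (2023) train scores against Wasserstein shifts.
  → Proposition 2 gives the optimal stability constant for the AUC itself.

## 2. The decision problem

### Data and timing

A case is $(X,Y)\sim P$, with $X\in\mathbb R^d$ and $Y=1$ for a sick patient. The prevalence is $p\in(0,1)$. Thresholding a logistic score amounts to flagging when $Z=X^\top w>c$, where $\|w\|_2=1$.

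A *shift* is a distribution $Q$ with the same prevalence. With $P^y,Q^y$ the laws of $X$ in class $y$, its cost is
$$W(P,Q)=p\,W_1(P^1,Q^1)+(1-p)\,W_1(P^0,Q^0).$$
Let $\mathcal B_\varepsilon=\{Q:W(P,Q)<\varepsilon\}$. The strict inequality avoids boundary cases.

Doctor $j$ has false and true positive rates $(\alpha_j,\beta_j)\in(0,1)^2$, which shifts do not affect. The planner knows these rates and $P$; Section 3 shows how to use a posterior instead. The planner decides first, and then one shift occurs.

It is convenient to measure positives as shares of all patients:
$$F_Q(t)=Q(Z>t,Y=0),\quad G_Q(t)=Q(Z>t,Y=1),\quad F_j=(1-p)\alpha_j,\quad G_j=p\beta_j .$$
Write $F=F_P$ and $G=G_P$.

**Definition 1.** The replacement of doctor $j$ at threshold $c_j$ *fails* under $Q$ if $F_Q(c_j)>F_j$ or $G_Q(c_j)<G_j$. The doctor is *out of reach* under $Q$ if the replacement fails at every threshold. For a group $S$ with thresholds $c=(c_j)$:

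- the *joint critical budget* $\mathcal C(S;c)$ is the infimal cost of a shift under which every replacement in $S$ fails;
- $\mathcal C^\circ(S)$ is the infimal cost of a shift that puts all of $S$ out of reach.

A replacement fails exactly when it lowers welfare for some positive costs of the two errors.

### Proposition 1: the joint critical budget is an area

With empty maxima equal to zero, put
$$\mathcal U(S;c)=\int\max_{j\in S:\,c_j>t}\big(F_j-F(t)\big)_+\,dt,\qquad \mathcal V(S;c)=\int\max_{j\in S:\,c_j\le t}\big(G(t)-G_j\big)_+\,dt .$$

**Proposition 1.** *For every $P$, $S$ and $c$,*
$$\mathcal C(S;c)=\min_{S=S_0\sqcup S_1}\big\{\mathcal U(S_0;c)+\mathcal V(S_1;c)\big\}.\tag{1}$$
*For any real numbers $m=(m_j)$,*
$$\mathcal C^\circ(S)\le\mathcal U(S;m)+\mathcal V(S;m).\tag{2}$$
*Among $n$ replacements, a cheapest group of each size can be found from $O(n^2)$ one-dimensional integrals in $O(n^4)$ operations.*

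For a single doctor, (1) equals $\min\{U_j(c_j),V_j(c_j)\}$, where
$$U_j(c)=\int_{-\infty}^c(F_j-F)_+,\qquad V_j(c)=\int_c^\infty(G-G_j)_+ .$$
Both functions are finite and convex. The first rises from $0$ to $\infty$, and the second falls from $\infty$ to $0$.

**Definition 2.** The *critical budget* of doctor $j$ is $\varepsilon_j=\max_c\min\{U_j(c),V_j(c)\}$. The *replaceable* doctors form the set $\mathcal N=\{j:\varepsilon_j>0\}$. For $j\in\mathcal N$, the *balanced threshold* is the unique $c_j$ with $U_j(c_j)=V_j(c_j)=\varepsilon_j$.

The nominal rule replaces $\mathcal N$, up to ties. The robust rule at budget $x$ replaces $\{j\in\mathcal N:\varepsilon_j\ge x\}$.

### Example 1: eight doctors

Let $p=1/2$. Let $Z$ be uniform on $[0,1]$ for the healthy and on $[0.2,1.2]$ for the sick. The doctors' rates are $(0.1,0.2),(0.2,0.3),\dots,(0.8,0.9)$.

- Each critical budget is $0.000625$. At $\varepsilon=0.001$ the robust rule retains all eight.
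- At balanced thresholds the eight integrands in (1) do not overlap, so their costs add. If all eight are replaced, no shift in $\mathcal B_{0.001}$ makes more than one replacement fail.

### The planner's loss

**Definition 3.** A *plan* is a set $R\subseteq\mathcal N$ of replaced doctors together with their thresholds. Let $H_\varepsilon(R,c)$ be the largest number of its replacements that fail under a single $Q\in\mathcal B_\varepsilon$. For a fixed $\kappa\ge1$, its loss is
$$L_\varepsilon(R,c)=\frac{|\mathcal N\setminus R|+\kappa H_\varepsilon(R,c)}{J}.$$
Define $H^\circ_\varepsilon(R)$ and $L^\circ_\varepsilon(R)$ in the same way, counting only the members of $R$ who are out of reach.

Thus $L^\circ_\varepsilon$ is the loss of a benchmark that re-tunes every threshold after seeing $Q$. The robust rule forbids all failures, which corresponds to $\kappa=\infty$.

## 3. Guarantees for any group of doctors

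### Theorem 1: seeing the shift is worth at most a factor 3

**Theorem 1.** *Let $c$ be the balanced thresholds. For every $P$ and every $S\subseteq\mathcal N$,*
$$\mathcal C(S;c)\le\mathcal C^\circ(S)\le3\,\mathcal C(S;c).$$
*Consequently $H^\circ_\varepsilon(R)\le H_\varepsilon(R,c)\le H^\circ_{3\varepsilon}(R)$ for all $R\subseteq\mathcal N$ and all $\varepsilon>0$.*

*For balanced thresholds, 3 cannot be replaced by a constant below $\mathrm e$. No way of choosing thresholds in advance achieves a constant below 2.*

A balanced threshold depends neither on the budget nor on the other doctors. The theorem needs no densities, so it applies to the empirical distribution of a validation sample.

### Corollary 1: a near-optimal plan in polynomial time

The *deletion rule* uses balanced thresholds and works as follows.

1. For each $h=0,\dots,J$, start from $R=\mathcal N$.
2. While some $S\subseteq R$ has $|S|>2h$ and $\mathcal C(S;c)<\varepsilon$, delete $S$ from $R$.
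3. Return the plan with the smallest loss among the $J+1$ results.

**Corollary 1.** *Given the integrals in Proposition 1, the deletion rule runs in polynomial time. Its loss at budget $\varepsilon$ is at most $2\min_R L^\circ_{3\varepsilon}(R)$.*

**Using a posterior.** If a doctor's rates are uncertain, choose $(\alpha_j,\beta_j)$ to be a point that dominates them with posterior probability at least $\tau$. Then under each $Q\in\mathcal B_\varepsilon$, all but at most $H_\varepsilon(R,c)$ of the replaced doctors are each dominated with posterior probability at least $\tau$.

## 4. What the robust rule gives up, and the choice of budget

### Two conditions (Assumption 1)

(i) The densities $A=-F'$ and $B=-G'$ are continuous, positive and bounded on $\mathbb R$.

(ii) The doctors' rates are independent draws from a continuous density $\mu$ with compact support in $(0,1)^2$. This density is positive somewhere on the ROC curve of $P$.

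Write $f=A+B$ for the density of $Z$, and $\bar f=\sup f$. Define
$$\nu(c)=\mu\Big(\frac{F(c)}{1-p},\frac{G(c)}p\Big)\frac{A(c)B(c)}{p(1-p)},$$
$$K=\sqrt2\int\nu\,\big(A^{-1/2}+B^{-1/2}\big),\qquad M=\max\,\nu\,\big(A^{-1}+B^{-1}\big),\qquad\theta=\sqrt{1-1/\kappa}.$$

The *matched threshold* of doctor $j$ solves $F(c)+G(c)=F_j+G_j$. At this threshold, under $P$, the algorithm and the doctor flag the same share of patients.

### Theorem 2: three regimes, and an optimal rule in each

Let $L^*(\varepsilon,J)=\mathbb E\min_{R,c}L_\varepsilon(R,c)$. The expectation is over the doctors. Both the plan and the shift may depend on all their rates.

**Theorem 2.** *Under Assumption 1, for all sufficiently small $\varepsilon$ and all $J\ge1$,*
$$L^*(\varepsilon,J)\asymp\varepsilon+\min\{\varepsilon^{1/2},(\varepsilon/J)^{1/3}\},\tag{3}$$
*with constants depending only on $P,\mu,\kappa$. As $\varepsilon\to0$, both $L^*$ and the expected loss of the plan shown are asymptotically equivalent to the value shown.*

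| Regime | Value | Optimal plan |
|---|---|---|
| (a) $J\sqrt\varepsilon\to0$ | $K\sqrt\varepsilon$ | robust rule at budget $\varepsilon$, balanced thresholds |
| (b) $J\sqrt\varepsilon\to\infty$, $J\varepsilon^2\to0$ | $\kappa(1-\theta^3)^{2/3}(3K^2\varepsilon/J)^{1/3}$ | robust rule at budget $\varepsilon'$, balanced thresholds |
| (c) $J\varepsilon^2\to\infty$ | $\kappa M\varepsilon$ | nominal rule, matched thresholds |

*Here*
$$\varepsilon'=\theta^2\Big(\frac{3\varepsilon}{(1-\theta^3)KJ}\Big)^{2/3}.$$
*In regime (c), the re-tuning benchmark $\mathbb E\min_RL_\varepsilon^\circ(R)$ is also equivalent to $\kappa M\varepsilon$. The robust rule at budget $\varepsilon$ has expected loss $(K+o(1))\sqrt\varepsilon$ for every $J$.*

The exponents have a simple interpretation.

- A doctor at distance $s$ from the ROC curve has a critical budget of order $s^2$, and about $Js$ doctors are that close. While their costs add, a shift reaches out to $Js^3\approx\varepsilon$.
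- With many doctors it is cheaper to move the rates by $s$ along a whole range of thresholds. This costs order $s$ and undoes a share of order $s$.
- In regime (c), retaining marginal doctors gains nothing to first order, however large the fixed penalty $\kappa$. The shift can be aimed at their neighbours instead.

### Proposition 2: the sharp Lipschitz constant of the AUC

Let $\mathrm{AUC}(Q)$ be the probability that a sick case outscores an independent healthy case. Ties may be given any weight in $[0,1]$.

**Proposition 2.** *If $P$ satisfies Assumption 1(i), then for every shift $Q$,*
$$|\mathrm{AUC}(Q)-\mathrm{AUC}(P)|\le\frac{\bar f}{p(1-p)}\,W(P,Q).$$
*For each such $P$, the constant cannot be reduced.*

No density is required of $Q$. Moving one class alone changes the AUC at rate at most $\max\{\sup A,\sup B\}/\{p(1-p)\}$. Moving both can be up to twice as effective, even at vanishing budgets.

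## 5. Pointwise budgets and other scores

- **Pointwise budgets.** For logistic scores, Wang exhibits one shift that attains both worst cases at all thresholds. Every replacement that can fail then fails together. Since $\kappa\ge1$, the robust rule is optimal for every $J$.
- **Smooth scores.** Suppose $Z=z(X)$, with $z\in C^2$ and $1/L\le\|\nabla z\|\le L$. Moving $X$ by $r$ changes $Z$ by at most $Lr$. Conversely, following $\pm\nabla z/\|\nabla z\|^2$ changes $Z$ by $r$ at cost at most $Lr$. The attainable laws of $(Z,Y)$ therefore lie between those of the linear model at budgets $\varepsilon/L$ and $L\varepsilon$. Under Assumption 1, (3) still holds.
- **Tree scores.** Suppose the score has only $n$ distinct decision regions. For each region and class, take a nearly worst shift of cost below $\varepsilon/(2n)$. Send each healthy case to its highest-scoring proposed location, and each sick case to its lowest. This costs less than $\varepsilon$ and undoes every replacement with $\varepsilon_j<\varepsilon/(2n)$. The loss is at least the share of such doctors, however large $J$ is.

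## 6. Conclusion

### Summary

1. An average budget is shared among the doctors' thresholds. Protecting each doctor against the whole budget is first-order optimal when $J\ll\varepsilon^{-1/2}$. When $J\gg\varepsilon^{-1/2}$, it loses an unbounded factor.
2. Balanced thresholds are within a factor 3 in budget of re-tuning, for every group. Matched thresholds lose nothing to first order in large heterogeneous groups.
3. Three matters remain open. The best constant in Theorem 1 is only located in $[\mathrm e,3]$. At the two boundaries between regimes, only the order of the loss is determined. Theorem 2 does not include estimation error in $P$ or in the doctors' rates.

### Guidance for practice

- Alongside individual critical budgets, report how many replacements one shift can undo.
- If no failure is acceptable, use the robust rule. If a failure has a finite cost, the deletion rule applies without any model for the population of doctors.

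## Backup

### Backup: Proposition 1, proof

On the line, $W_1$ is the $L^1$ distance between distribution functions (Vallender 1974). Projection on $w$ does not increase distances, so
$$\int|F_Q-F|+\int|G_Q-G|\le W(P,Q).\tag{4}$$
Any pair of class-conditional laws for the index is attained by some $Q$ with equality in (4). To see this, couple $Z$ optimally with the new index $Z'$ within each class, and move $X$ to $X+(Z'-Z)w$.

**Lower bound.** Suppose all of $S$ fails under $Q$. Let $S_0=\{j\in S:F_Q(c_j)>F_j\}$ and $S_1=S\setminus S_0$. For $j\in S_0$, monotonicity gives $F_Q(t)>F_j$ whenever $t<c_j$. For $j\in S_1$, it gives $G_Q(t)<G_j$ whenever $t\ge c_j$. By (4), $W(P,Q)\ge\mathcal U(S_0;c)+\mathcal V(S_1;c)$.

**Upper bounds.** Given any $S_0,S_1$ and a small $\eta>0$, set
$$F_Q(t)=F(t)\vee\max_{j\in S_0:\,t<c_j+\eta}(F_j+\eta),\qquad G_Q(t)=G(t)\wedge\min_{j\in S_1:\,t\ge c_j}(G_j-\eta),$$
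ignoring empty extrema. These functions are nonincreasing and right-continuous, with the correct limits at $\pm\infty$. By dominated convergence, the cost tends to $\mathcal U(S_0;c)+\mathcal V(S_1;c)$ as $\eta\downarrow0$.

Under this shift, each $j\in S_0$ fails at every threshold up to $c_j$, and each $j\in S_1$ at every threshold from $c_j$ on. This proves (1). Taking $S_0=S_1=S$ and $c=m$ proves (2).

**Computation.** Sort $c_1\le\dots\le c_n$, and set $c_0=-\infty$, $c_{n+1}=\infty$. Consider nonincreasing sequences $\phi_i\in\{0,F_1,\dots,F_n\}$ and $\gamma_i\in\{p,G_1,\dots,G_n\}$, with cost
$$\sum_i\Big\{\int_{c_{i-1}}^{c_i}(\phi_i-F)_++\int_{c_i}^{c_{i+1}}(G-\gamma_i)_+\Big\}.$$
This is at least $\mathcal U(S_0;c)+\mathcal V(S_1;c)$ for $S_0=\{i:\phi_i\ge F_i\}$ and $S_1=\{i:\gamma_i\le G_i\}$.

Conversely, given $S_0,S_1$, equality holds for $\phi_i=\max_{j\in S_0,\,j\ge i}F_j$ and $\gamma_i=\min_{j\in S_1,\,j\le i}G_j$, with defaults $0$ and $p$.

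So it suffices to minimize this cost subject to a given count of indices with $\phi_i\ge F_i$ or $\gamma_i\le G_i$. Dynamic programming over $(i,\phi_i,\gamma_i,\text{count})$ has $O(n^4)$ states. Running minima give constant work per state. ∎

### Backup: Lemma 1, a one-sided attack can be made two-sided

**Lemma 1.** *For $S\subseteq\mathcal N$ with balanced thresholds $c$, there are numbers $m=(m_j)$ such that*
$$\mathcal U(S;m)+\mathcal V(S;m)\le3\min\{\mathcal U(S;c),\mathcal V(S;c)\}.$$

The proof groups doctors by systematic sampling (Madow 1949). The random offset is in the spirit of randomized online bidding (Chrobak et al. 2008).

**Proof.** Reflecting $Z$, exchanging the classes and replacing $(\alpha_j,\beta_j)$ by $(1-\beta_j,1-\alpha_j)$ exchanges $\mathcal U$ and $\mathcal V$. It is therefore enough to obtain the bound $3\,\mathcal U(S;c)$.

*Step 1: reduce to a chain.* If $F_j\le F_i$ and $G_j\ge G_i$ for some $i\ne j$, discard $j$ and later set $m_j=m_i$. This leaves the left side unchanged and does not increase $\mathcal U(S;c)$. After repeating this, we may assume
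$$F_1>\dots>F_n,\qquad G_1>\dots>G_n .$$
Then $U_i-V_i\ge U_{i+1}-V_{i+1}$. Each of these nondecreasing functions has a unique zero, so $c_1\le\dots\le c_n$.

Put $u_i=(F_i-F)_+$ and $c_0=-\infty$. Define $\pi_i=1-U_{i+1}(c_i)/\varepsilon_i\in[0,1]$ for $i<n$, and $\pi_n=1$. Then
$$\mathcal U(S;c)=\sum_i\int_{c_{i-1}}^{c_i}u_i=\sum_i\pi_i\varepsilon_i.\tag{5}$$

*Step 2: compare neighbours.* Where $u_k>0$, the ratio
$$u_{k+1}/u_k=\big(1-(F_k-F_{k+1})/u_k\big)_+$$
is nondecreasing. Its average over $t<c_k$, weighted by $u_k$, is $1-\pi_k$. Hence
$$(1-\pi_k)\,u_k(t)\le u_{k+1}(t)\qquad(t\ge c_k).\tag{6}$$

*Step 3: form random blocks.* Lay intervals of lengths $\pi_1,\dots,\pi_n$ end to end, each closed on the left and open on the right. Draw $\xi$ uniformly from $[0,1)$, and mark index $i$ if its interval meets $\xi+\mathbb Z$. This has probability $\pi_i$, and $n$ is always marked.

Cut the chain after every marked index. In the block ending at $l$, set every $m_j=c_l$. Doctor $l$ has the smallest $G_j$ in that block, so
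$$\mathbb E\,\mathcal V(S;m)\le\sum_l\pi_lV_l(c_l)=\sum_l\pi_l\varepsilon_l=\mathcal U(S;c).$$

Let $k(i)$ be the first index in the block of $i$. On $[c_{i-1},c_i)$, the integrand of $\mathcal U(S;m)$ is $u_{k(i)}$. By (6) it is at most $\Pi_iu_i$, where
$$\Pi_i=\prod_{k=k(i)}^{i-1}(1-\pi_k)^{-1}.$$
The factors are finite because these indices are unmarked. The integrand vanishes from $c_n$ on. By (5), it remains to prove $\mathbb E\Pi_i\le2$.

*Step 4: bound the product.* Let $\sigma_i\in(0,1]$ be the distance from the left end of interval $i$ back to the preceding lattice point. It is uniform. An index $k<i$ lies in the block of $i$ exactly when $\pi_k+\dots+\pi_{i-1}<\sigma_i$.

We show by induction on $i$ that
$$\Phi_i(s):=\mathbb E[\Pi_i;\sigma_i\le s]\le s+s^2\qquad(0\le s\le1).$$
If $i=1$ or $s\le\pi_{i-1}$, then $\Phi_i(s)=s$. Otherwise, with $\pi=\pi_{i-1}<s$,
$$\Phi_i(s)=\pi+\frac{\Phi_{i-1}(s-\pi)}{1-\pi}\le s+s\,\frac{s-\pi}{1-\pi}\le s+s^2 .$$
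Taking $s=1$ gives $\mathbb E\Pi_i\le2$. So the required inequality holds in expectation, and hence for some $\xi$. ∎

### Backup: Theorem 1 and Corollary 1, proofs

**The inequalities.** The left one is immediate. For the right one, take a minimizing partition in (1) and apply Lemma 1 to each part. Both $\mathcal U$ and $\mathcal V$ are subadditive in the group, so (2) gives
$$\mathcal C^\circ(S)\le3\,\mathcal U(S_0;c)+3\,\mathcal V(S_1;c)=3\,\mathcal C(S;c).$$

**The lower bound $\mathrm e$.** Fix $r>1$ and $n$, and let $p=1/2$. Healthy cases have $Z=0$. Sick cases have $P(Z>t\mid Y=1)=\min\{1,1/t\}$ for $0<t<\mathrm er^n$, and $0$ from $\mathrm er^n$ on. Take $\alpha_j=\beta_j=r^{-j}/\mathrm e$ for $j=0,\dots,n$.

For $1\le c\le1/\alpha_j$,
$$2U_j(c)=\alpha_jc,\qquad2V_j(c)=\log\frac1{\alpha_jc}-1+\alpha_jc .$$
So the balanced thresholds are $c_j=r^j$. For the whole group,
$$2\,\mathcal C\le2\,\mathcal U=\{1+n(1-1/r)\}/\mathrm e .$$

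Now let $Q$ put everyone out of reach. Fix $t\in[\mathrm e,\mathrm er^n)$, and let $(x,y)$ be the false and true positive rates of threshold $t$ under $Q$.

- If $x>\alpha_0$, then $x>1/t$.
- Otherwise, the last $k$ with $\alpha_k\ge x$ satisfies $y<\alpha_k\le\max\{rx,\alpha_n\}$.

In both cases $r(x+|y-1/t|)\ge1/t-\alpha_n$. Integrating and using (4) gives $2\,\mathcal C^\circ\ge(n\log r-1)/r$. Thus
$$\liminf_{n\to\infty}\mathcal C^\circ/\mathcal C\ge\mathrm e\,\frac{\log r}{r-1},$$
which tends to $\mathrm e$ as $r\downarrow1$.

**The lower bound 2.** Let $p=1/2$ and $Z=Y$, with one doctor at $(1/2,1/2)$. Every threshold has $\mathcal C\le\varepsilon_1=1/8$. Putting the doctor out of reach requires $|F_Q-F|+|G_Q-G|\ge1/4$ throughout $[0,1)$. So $\mathcal C^\circ\ge1/4$. ∎

**Corollary 1.** This is a local-ratio argument (Bar-Yehuda & Even 1985). Let $R^*$ minimize $L^\circ_{3\varepsilon}$, and consider the run with $h=H^\circ_{3\varepsilon}(R^*)$.

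Each deleted group $S$ has $\mathcal C^\circ(S\cap R^*)<3\varepsilon$ by Theorem 1. Hence $|S\cap R^*|\le h<|S|/2$. The deleted groups are disjoint, so at most $2|\mathcal N\setminus R^*|$ doctors are deleted. At termination $H_\varepsilon\le2h$, which proves the bound. The rule calls the dynamic program $O(J^2)$ times. ∎

### Backup: Lemma 2, doctors near the curve

From here on Assumption 1 holds, and $C$ denotes constants depending only on $P$ and $\mu$.

Put $a_j=F^{-1}(F_j)$ and $b_j=G^{-1}(G_j)$. Then $j\in\mathcal N$ exactly when $a_j<b_j$. The thresholds that dominate such a doctor under $P$ form the *window* $[a_j,b_j]$.

The pair $(a_j,b_j)$ has a continuous density supported in $I\times I$, for a compact interval $I$. Its value at $(c,c)$ is $\nu(c)$. For a threshold $c_j$ in the window, define the *margin*
$$\Delta_j=\min\{F_j-F(c_j),\,G(c_j)-G_j\}.$$

**Lemma 2.** *Let $s_j=\sqrt{\varepsilon_j}$. For $j\in\mathcal N$ at the balanced threshold, $s_j$, $b_j-a_j$ and $\Delta_j$ are within constant factors of each other. Moreover,*
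$$\mathbb P(0<s_j<s)=(K+o(1))s\quad\text{as }s\to0,$$
*and this probability is at most $Cs$ for all $s>0$.*

**Proof.** We have
$$\varepsilon_j=\int_{a_j}^{c_j}(c_j-t)A(t)\,dt=\int_{c_j}^{b_j}(t-c_j)B(t)\,dt.$$
So for some $t',t''$ in the window,
$$c_j-a_j=s_j\sqrt{2/A(t')},\qquad b_j-c_j=s_j\sqrt{2/B(t'')}.$$
On $I$, both $A$ and $B$ are bounded above and away from zero. This gives the comparisons.

By uniform continuity, $(b_j-a_j)/s_j=\sqrt2\{A(a_j)^{-1/2}+B(a_j)^{-1/2}\}+o(1)$, uniformly as $s_j\to0$. Integrating the density of $(a_j,b_j)$ over the resulting strip gives the constant $K$. The global bound follows because probabilities are at most one. ∎

### Backup: Lemma 3, counting failures uniformly over shifts

Give each $j\in\mathcal N$ either always the balanced threshold or always the matched one. Since $F$ and $G$ are $\bar f$-Lipschitz, $U_j(c_j)$ and $V_j(c_j)$ are at least $\Delta_j^2/(2\bar f)$. So only doctors with $\Delta_j<\sqrt{2\bar f\varepsilon}$ can fail. Call them *exposed*.

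Fix $\delta,\ell\in(0,1]$. Put $\ell_k=\ell(1+\delta)^k$ and $\omega_k=(\ell_k-\ell_{k-1})/(2\bar f)$. Partition $\mathbb R\times[\ell,\infty)$ into *cells*
$$T=[i\omega_k,(i+1)\omega_k)\times[\ell_k,\ell_{k+1}),\qquad i\in\mathbb Z,\ k\ge0,$$
and write $|T|$ for area.

**Lemma 3.** *Suppose $\mathbb P\big(j\text{ is exposed and }(c_j,\Delta_j)\in T\big)\le\bar M|T|$ for every cell. Then*
$$\mathbb E\max_{Q\in\mathcal B_\varepsilon}\#\{j\in\mathcal N:\Delta_j\ge\ell,\ j\text{ fails}\}\le(1+\delta)^2\bar MJ\varepsilon+C_\delta\sqrt{\bar MJ\varepsilon/\ell}.$$
*For balanced thresholds and $\delta=1$, the hypothesis holds with $\bar M=C$. For matched thresholds and any $\delta$, it holds with $\bar M=M+o(1)$ as $\varepsilon\to0$.*

**Proof.** Fix $Q\in\mathcal B_\varepsilon$. Call a cell *hit* if it contains a doctor who fails.

Suppose that doctor has $F_Q(c_j)>F_j$. For $t\in[(i-1)\omega_k,i\omega_k)$,
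$$F_Q(t)-F(t)\ge F_Q(c_j)-F(c_j)-2\bar f\omega_k>\ell_{k-1}.$$
So the box $[(i-1)\omega_k,i\omega_k)\times[\ell_{k-2},\ell_{k-1})$ lies under the graph of $F_Q-F$. If instead $G_Q(c_j)<G_j$, the box of the same heights over $[(i+1)\omega_k,(i+2)\omega_k)$ lies under the graph of $G-G_Q$.

Each box has area $|T|/(1+\delta)^2$. Distinct cells give disjoint boxes of each kind. By (4),
$$\sum_{T\text{ hit}}|T|\le(1+\delta)^2\varepsilon.$$

Let $N_T$ count the exposed doctors in $T$. Its mean and variance are at most $\bar MJ|T|$. By Cauchy–Schwarz,
$$\sum_{T\text{ hit}}N_T\le(1+\delta)^2\bar MJ\varepsilon+(1+\delta)\sqrt\varepsilon\,\Big(\sum_T\frac{(N_T-\mathbb EN_T)^2}{|T|}\Big)^{1/2}.$$
The right side does not depend on $Q$. Only cells meeting $I\times[\ell,1]$ contribute to it, and a geometric sum shows that there are at most $C_\delta/\ell$ of them. Jensen's inequality gives the bound.

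*Balanced thresholds.* By Lemma 2, membership of a cell at level $k$ confines $a_j$ and $b_j$ to a fixed interval of length $C\ell_k$. This has probability at most $C\ell_k^2$, which is a constant multiple of $|T|$ when $\delta=1$.

*Matched thresholds.* Here $F_j=F(c_j)+\Delta_j$ and $G_j=G(c_j)-\Delta_j$. The map $(c,\Delta)\mapsto(\alpha,\beta)$ is injective, with Jacobian $f(c)/\{p(1-p)\}$. So $(c_j,\Delta_j)$ has density
$$\mu\Big(\frac{F(c)+\Delta}{1-p},\frac{G(c)-\Delta}{p}\Big)\frac{f(c)}{p(1-p)}.\tag{7}$$
This is uniformly continuous, and its maximum over $\Delta=0$ is $M$. The margins of exposed doctors tend to zero uniformly, which gives $\bar M=M+o(1)$. ∎

### Backup: Theorem 2, the six steps

All limits are taken as $\varepsilon\to0$, with $J$ allowed to vary.

**Step 1: regime (a).** The robust rule at budget $\varepsilon$ has no failures. Its expected loss is
$$q=\mathbb P(0<\varepsilon_j<\varepsilon)\sim K\sqrt\varepsilon.$$
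If some doctor has $0<\varepsilon_j<\varepsilon$, every plan either retains that doctor or admits a failure. It then loses at least $1/J$. Hence
$$q\ge L^*\ge\frac{1-(1-q)^J}{J}\ge\frac q{1+Jq}.$$
This proves (a). It also gives $L^*\asymp\sqrt\varepsilon$ whenever $J\sqrt\varepsilon$ stays bounded.

**Step 2: the lower bound in (b).** Assume only $J\sqrt\varepsilon\to\infty$. Put
$$\zeta=\Big(\frac{3\varepsilon}{KJ}\Big)^{1/3},\qquad n_*=KJ\zeta .$$
Then $\zeta\to0$, $n_*\to\infty$ and $\varepsilon=n_*\zeta^2/3$.

By Lemma 2 and Chebyshev's inequality, $\#\{j:0<s_j<z\zeta\}/n_*\to z$ in probability for each $z>0$. Order the positive critical budgets as $\varepsilon_{(1)}\le\varepsilon_{(2)}\le\cdots$. Inverting and summing gives
$$\frac{\varepsilon_{(\lceil zn_*\rceil)}}{\zeta^2}\to z^2,\qquad\frac1\varepsilon\sum_{i\le zn_*}\varepsilon_{(i)}\to z^3\tag{8}$$
in probability. By monotonicity, the convergence is uniform over bounded $z$.

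Consider any plan that retains $k=zn_*$ members of $\mathcal N$, with $z\le\kappa$. The $i$-th smallest critical budget among its replaced doctors is at most $\varepsilon_{(k+i)}$. Also, (1) gives $\mathcal C(S;c)\le\sum_{j\in S}\varepsilon_j$ for any thresholds. By (8), uniformly over such plans,
$$H_\varepsilon/n_*\ge(1+z^3)^{1/3}-z-o_p(1).$$
Therefore $JL_\varepsilon/n_*\ge\psi(z)-o_p(1)$, where
$$\psi(z)=z+\kappa\{(1+z^3)^{1/3}-z\}.$$
Plans with $z>\kappa$ have $JL_\varepsilon/n_*>\kappa=\psi(0)$.

Let $z_1=(1-\theta^3)^{-1/3}$ and $z_0=\theta z_1$, so that $z_1^3-z_0^3=1$. The function $\psi$ is convex and $\psi'(z_0)=0$. Its minimum is
$$\psi(z_0)=z_0+\kappa(z_1-z_0)=\kappa(1-\theta^3)^{2/3}.$$
Losses are nonnegative, so taking expectations gives $L^*\ge(\psi(z_0)-o(1))K\zeta$. This is the stated value.

**Step 3: the upper bound in (b).** Assume also $J\varepsilon^2\to0$, which is equivalent to $J\zeta^2\to0$. The robust rule at $\varepsilon'=(z_0\zeta)^2$ retains $(z_0+o(1))n_*$ members of $\mathcal N$ in expectation.

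Fix $D>z_1$. Call a replaced doctor *near* if $s_j<D\zeta$, and *far* otherwise. We bound the expected maximal number of failures in three groups.

- *Far doctors.* Their margins are at least $D\zeta/C$. Lemma 3 gives the bound
$$CJ\varepsilon+C\sqrt{J\varepsilon/(D\zeta)}\le\{o(1)+CD^{-1/2}\}n_* .$$

- *Near doctors whose window meets that of another near doctor.* Near windows have length at most $CD\zeta$, and their endpoints have a bounded joint density. The expected number of these doctors is at most $CJ^2(D\zeta)^3=o(n_*)$.

- *The remaining near doctors.* Their windows are disjoint, and each doctor's integrands in (1) vanish outside the window. So a group $S$ of them fails together only if $\sum_{j\in S}\varepsilon_j<\varepsilon$. With $\lambda=(z_1\zeta)^2$, this implies
$$|S|\le\frac\varepsilon\lambda+\sum_{j\in R}\Big(1-\frac{\varepsilon_j}\lambda\Big)_+ .$$
By Lemma 2, the expectation of the right side, divided by $n_*$, tends to
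$$\frac1{3z_1^2}+\int_{z_0}^{z_1}\Big(1-\frac{z^2}{z_1^2}\Big)dz=z_1-z_0 .$$

Add the three bounds, let $\varepsilon\to0$, and then let $D\to\infty$. The expected loss is at most $(\psi(z_0)+o(1))K\zeta$. This proves (b).

**Step 4: the lower bound in (c).** Assume only $J\varepsilon\to\infty$. Let $c_*$ attain $M$. Write $A_*=A(c_*)$, $B_*=B(c_*)$ and $\Lambda=1/A_*+1/B_*$. Fix $\eta\in(0,1)$, and define $h$ by $\Lambda h^2/2=(1-\eta)\varepsilon$.

Choose $\lceil\kappa\rceil$ disjoint intervals $[m_i-h/A_*,\,m_i+h/B_*]$ within distance $O(h)$ of $c_*$. Let $S_i$ consist of the replaceable doctors whose windows lie in interval $i$. Apply (2) with the point $m_i$ for every member of $S_i$. For small $\varepsilon$,
$$\mathcal C^\circ(S_i)\le(1+o(1))\Big(\frac{h^2}{2A_*}+\frac{h^2}{2B_*}\Big)<\varepsilon .$$
Each interval has length $\Lambda h$, so
$$\mathbb P(j\in S_i)\sim\nu(c_*)(\Lambda h)^2/2=(1-\eta)M\varepsilon .$$
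Hence $\min_i|S_i|/(J\varepsilon)\to(1-\eta)M$ in probability.

If a plan retains $k_i$ members of $S_i$, then
$$JL^\circ_\varepsilon\ge\sum_ik_i+\kappa\big(\min_i|S_i|-\min_ik_i\big)\ge\kappa\min_i|S_i|,$$
because there are at least $\kappa$ groups. Take expectations and let $\eta\downarrow0$. This gives the lower bound $(\kappa M-o(1))\varepsilon$ for the re-tuning benchmark, and hence for $L^*$.

**Step 5: the upper bound in (c).** Replace all of $\mathcal N$ at matched thresholds, and take $\ell=(\varepsilon/J)^{1/3}$. By (7), the expected share of doctors with $0<\Delta_j<\ell$ is at most $C\ell$. Since $\sqrt{\varepsilon/(J\ell)}=\ell$, Lemma 3 gives, uniformly in $J$,
$$\mathbb EL_\varepsilon\le\kappa(1+\delta)^2(M+o(1))\varepsilon+\kappa C_\delta(\varepsilon/J)^{1/3}.\tag{9}$$
When $J\varepsilon^2\to\infty$, the last term is $o(\varepsilon)$. Letting $\delta\downarrow0$ proves (c). It also proves the claim about the benchmark, because $L^\circ_\varepsilon\le L_\varepsilon$.

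**Step 6: the uniform order.** Step 1 and (9) give the upper bound in (3).

If the lower bound failed, the ratio of the two sides of (3) would tend to zero along a sequence with $\varepsilon\to0$. Along a subsequence, one of three cases holds:

- $J\sqrt\varepsilon$ is bounded;
- $J\sqrt\varepsilon\to\infty$ and $J\varepsilon^2\le1$;
- $J\varepsilon^2>1$, so that $J\varepsilon\to\infty$.

The right side of (3) is then at most $2\sqrt\varepsilon$, $2(\varepsilon/J)^{1/3}$ or $2\varepsilon$, respectively. This contradicts Step 1, 2 or 4. ∎

### Backup: Proposition 2, proof

Let $Z^1,Z^0$ be the indices of independent sick and healthy cases. Draw one doctor uniformly from the unit square.

Under any $Q$, the lowest threshold with false positive rate at most $\alpha$ is the $(1-\alpha)$-quantile of $Z^0$. Integrating its true positive rate over $\alpha$ shows that the doctor is within reach with probability $Q(Z^1>Z^0)$. Under $P$, the doctor is replaceable with probability $\mathrm{AUC}(P)$.

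A replaceable doctor who is out of reach under $Q$ fails at the matched threshold $c$. This requires $0<\Delta<\max\{F_Q(c)-F(c),\,G(c)-G_Q(c)\}$. The change of variables in (7), followed by (4), gives
$$\mathrm{AUC}(P)-Q(Z^1>Z^0)\le\int\frac{f}{p(1-p)}\big(|F_Q-F|+|G_Q-G|\big)\le\frac{\bar f\,W(P,Q)}{p(1-p)} .$$
The same argument for $-Z$ bounds $Q(Z^1\ge Z^0)-\mathrm{AUC}(P)$. Together these cover every treatment of ties.

For sharpness, fix $c$ and put $\Lambda=1/A(c)+1/B(c)$. Move the healthy cases in $[c-h/A(c),c]$ to $c+h^2$, and the sick cases in $[c,c+h/B(c)]$ to $c-h^2$. As $h\to0$, the cost is $(1+o(1))\Lambda h^2/2$.

This reverses every pair with $c-h/A(c)\le Z^0<Z^1\le c+h/B(c)$, and it improves no pair. So the AUC falls by at least
$$(1+o(1))\,\frac{A(c)B(c)}{p(1-p)}\cdot\frac{(\Lambda h)^2}2 .$$
Dividing by the cost gives $f(c)/\{p(1-p)\}$ in the limit. Take the supremum over $c$. ∎

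## References

- Bar-Yehuda, R. & Even, S. (1985). A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25.
- Bertsimas, D. & Sim, M. (2004). The price of robustness. *Operations Research* 52.
- Blanchet, J. & Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44.
- Chrobak, M., Kenyon, C., Noga, J. & Young, N. (2008). Incremental medians via online bidding. *Algorithmica* 50.
- Dai, S. et al. (2023). DRAUC: An instance-wise distributionally robust AUC optimization framework. arXiv:2311.03055.
- Feng, K., Hong, H., Tang, K. & Wang, J. (2025). Statistical tests for replacing human decision makers with algorithms. *Management Science*. arXiv:2306.11689.
- Ho-Nguyen, N. & Wright, S. (2023). Adversarial classification via distributional robustness with Wasserstein ambiguity. *Mathematical Programming*. arXiv:2005.13815.
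- Jie, R., Chu, C. & Shao, Z. (2026). Stability of human review allocation under shared Wasserstein uncertainty. arXiv:2612.44638.
- Kleinberg, J., Lakkaraju, H., Leskovec, J., Ludwig, J. & Mullainathan, S. (2018). Human decisions and machine predictions. *Quarterly Journal of Economics* 133.
- Ma, W. & Lejeune, M. (2020). A distributionally robust area under curve maximization model. arXiv:2002.07345.
- Madow, W. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.
- Schuchardt, J., Bojchevski, A., Gasteiger, J. & Günnemann, S. (2021). Collective robustness certificates: Exploiting interdependence in graph neural networks. *ICLR*. arXiv:2302.02829.
- Vallender, S. (1974). Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications* 18.
- Wang, D. (2026). Robust replacement of human decision makers under distribution shift. Job market talk, University of California, Riverside.
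- Yam, H. M. & Lau, C. P. (2026). Move and reweight: Robust accuracy under joint distribution shifts reduces to margins. arXiv:2612.05369.
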